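\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\begin{document}

\begin{center}
{\bf ON ARBITRARY MINORS OF BEZOUT MATRIX}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $P(x)=p_n(x-x_1)\cdots(x-x_n)$ and $\deg Q\le n$. Airapetyan proved that the lower right corner minors of the Bezout matrix $B(P,Q)$ and of the matrix $\Delta(Q)$ of divided differences agree up to a power of $p_n$. We extend this identity to all minors of $B(P,Q)$. Each minor of order $r$ is $p_n^r$ times a combination of the minors in the last $r$ rows of $\Delta(Q)$, with explicit coefficients that are subtraction-free polynomials in $-x_1,\dots,-x_n$. It is also a sum of maximal minors of a matrix of Sylvester type, with Littlewood--Richardson multiplicities. For generic $P$ and $Q$ we find all linear relations among the minors of a given order, and show that every nonzero linear combination of minors of one order $r<n$ is irreducible. For coprime monic $P,Q$ of degree $n$ with simple negative zeros, we determine exactly which arrangements of the zeros force $B(P,Q)$ to be sign regular up to a given order.
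\end{abstract}

\section{Introduction.}

Airapetyan \cite{air} showed that the principal minors in the lower right corner of the Bezout matrix $B$ can be read from Newton's matrix $\Delta$ of divided differences. Up to normalization, these minors are the principal subresultants. The other coefficients of the subresultants are also minors in the last rows of $B$ \cite{adg,dg}. Later work on subresultants covers multiple roots \cite{dks}, arbitrary monic graded bases \cite{yy}, and several polynomials \cite{hy,wy}. Bezoutians are studied by means of Schur functions in \cite{lp}.

Here both the rows and the columns of the minor are arbitrary. Theorem \ref{main} expresses every minor of $B$ through $\Delta$, and contains the main theorem of \cite{air} as the case of two empty partitions. Theorem \ref{syl} gives the same formula in terms of the coefficients, and describes all linear relations among the minors of one order. Theorem \ref{irr} extends the irreducibility theorem for subresultants of two polynomials of equal degree \cite{ek,bd} to all linear combinations of such minors. As an application, Theorem \ref{sign} decides when the arrangement of negative zeros alone determines the signs of all minors up to a given order. To our knowledge these results are new. The tools are classical, and are credited where they appear.

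\section{Main Results.}

Let $P(x)=\sum_{j=0}^np_jx^j=p_n(x-x_1)\cdots(x-x_n)$ and $Q(x)=\sum_{j=0}^nq_jx^j$ be polynomials over a commutative ring. The nodes $x_i$ may coincide. The Bezout matrix $B=B(P,Q)=(b_{ij})$ is defined by
\[
\sum_{i,j=1}^nb_{ij}x^{i-1}y^{j-1}=\frac{P(x)Q(y)-P(y)Q(x)}{x-y}.
\]
Let $h_m$ be the complete symmetric polynomial, with $h_m=0$ for $m<0$. Divided differences of polynomials are defined by linearity from
\[
x^m[x_a,\dots,x_b]=h_{m-b+a}(x_a,\dots,x_b).
\]
For real nodes these are the usual generalized divided differences. The $n\times n$ matrix $\Delta=\Delta(Q)$ has entries $\Delta_{ij}=Q[x_{n-i+1},\dots,x_j]$ for $i+j\ge n+1$, and zeros elsewhere.

Throughout, $1\le r\le n$ and $k=n-r$. The letters $I,J,L,S$ denote $r$-element subsets of $\{1,\dots,n\}$, and $I_0=\{k+1,\dots,n\}$. We write $|M_{I,J}|$ for the minor of $M$ with rows $I$ and columns $J$. Empty determinants equal $1$, and $\N=\{0,1,2,\dots\}$.

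\begin{theorem}[Airapetyan \cite{air}]\label{old}
$|B_{I_0,I_0}|=p_n^r\,|\Delta_{I_0,I_0}|$.
\end{theorem}

If the complement of $I$ is $\{i_1<\dots<i_k\}$, put
\[
\lambda(I)=(i_k-k,\dots,i_2-2,i_1-1).
\]
This is a bijection onto the partitions with at most $k$ parts, all at most $r$. It sends $I_0$ to the empty partition. For a partition $\nu$ with at most $k$ parts, put $|\nu|=\sum\nu_a$ and
\[
m_a=m_a(\nu)=\nu_{k+1-a}+a-1,\qquad a=1,\dots,k.
\]
The Schur polynomial in $k$ variables is
\[
s_\nu(t_1,\dots,t_k)=\frac{\det(t_b^{m_a})}{v(t)},\qquad v(t)=\prod_{a<b}(t_b-t_a).
\]
We use the following standard facts \cite[Chapter I]{mac}. The $s_\nu$ are nonzero elements of $\N[t]$ and form a $\Z$-basis of the symmetric polynomials. In the expansion
\begin{equation}\label{lr}
s_\lambda s_\mu=\sum_\nu c^\nu_{\lambda\mu}s_\nu
\end{equation}
the Littlewood--Richardson coefficients $c^\nu_{\lambda\mu}$ lie in $\N$. The lexicographically largest $\nu$ that occurs is $\lambda+\mu$, and its coefficient is $1$. All sums over $\nu$ below run over partitions with at most $k$ parts.

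\begin{definition}
If the complement of $L$ is $\{l_1<\dots<l_k\}$, put
\begin{align*}
F_{\nu,L}(u_1,\dots,u_n)&=\det\big(h_{m_a-l_b+1}(u_1,\dots,u_{l_b})\big)_{a,b=1}^k,\\
C^L_{I,J}&=\sum_\nu c^\nu_{\lambda(I)\lambda(J)}F_{\nu,L}.
\end{align*}
\end{definition}

The $F_{\nu,L}$ are flagged skew Schur polynomials \cite{wa}.

\begin{theorem}\label{main}
For all $I$ and $J$,
\begin{equation}\label{mainf}
|B_{I,J}|=p_n^r\sum_L C^L_{I,J}(-x_1,\dots,-x_n)\,|\Delta_{I_0,L}|.
\end{equation}
Each $C^L_{I,J}$ belongs to $\N[u_1,\dots,u_n]$, and
\[
C^{I_0}_{I,J}=s_{\lambda(I)}(u_1,\dots,u_k)\,s_{\lambda(J)}(u_1,\dots,u_k).
\]
If the nodes are distinct elements of a field and $p_n\ne0$, these are the only coefficients for which (\ref{mainf}) is an identity in $q_0,\dots,q_n$.
\end{theorem}

\begin{remark}
For $I=J=I_0$ only the empty $\nu$ occurs. Then $F_{\nu,L}$ equals $1$ for $L=I_0$ and $0$ otherwise, so (\ref{mainf}) becomes Theorem \ref{old}.
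\end{remark}

\begin{example}\label{ex}
For $n=3$, with $u_i=-x_i$, two instances of (\ref{mainf}) are
\begin{align*}
b_{22}&=p_3\big((u_1+u_2)^2\Delta_{33}+(2u_1+u_2+u_3)\Delta_{32}+\Delta_{31}\big),\\
|B_{13,13}|&=p_3^2\big(u_1^2|\Delta_{23,23}|+(u_1+u_2)|\Delta_{23,13}|+|\Delta_{23,12}|\big).
\end{align*}
Take $P=(x+1)(x+2)(x+4)$ and $Q=(x+3)(x+5)(x+6)$, with $u=(1,2,4)$. Then
\[
B=\begin{pmatrix}756&518&82\\518&327&49\\82&49&7\end{pmatrix},\qquad
\Delta=\begin{pmatrix}0&0&-2\\0&12&7\\40&28&7\end{pmatrix},
\]
and the identities read $327=63+224+40$ and $-1432=-112-840-480$.
\end{example}

Next let $H$ be the $2r\times(n+r)$ matrix whose rows are the coefficient vectors of
\[
Q,\ P,\ xQ,\ xP,\ \dots,\ x^{r-1}Q,\ x^{r-1}P,
\]
with columns labelled by the exponents $0,\dots,n+r-1$. For $\nu_1\le 2r$, let $H_\nu$ be the determinant left after deleting the columns $m_1(\nu),\dots,m_k(\nu)$. These are all the maximal minors of $H$.

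\begin{theorem}\label{syl}
Regard $p_0,\dots,p_n,q_0,\dots,q_n$ as indeterminates.
\begin{itemize}
\item[(i)] For all $I$ and $J$,
\begin{equation}\label{sylf}
|B_{I,J}|=\sum_\nu c^\nu_{\lambda(I)\lambda(J)}H_\nu .
\end{equation}
\item[(ii)] For constants $\gamma_{IJ}$ in any field, $\sum\gamma_{IJ}|B_{I,J}|=0$ if and only if
\[
\sum\gamma_{IJ}\,s_{\lambda(I)}(t_1,\dots,t_k)\,s_{\lambda(J)}(t_1,\dots,t_k)=0.
\]
\item[(iii)] Every $H_\nu$ is an integer combination of minors of $B$ of order $r$. Over any field, these minors span a space of dimension $\binom{n+r}{2r}$.
\end{itemize}
\end{theorem}

For $r=1$, formula (\ref{sylf}) is the classical expression of $b_{ij}$ as a sum of brackets $p_aq_b-p_bq_a$. For $I=J=I_0$ it is the classical equality of a corner minor with a principal subresultant.

\begin{example}
For $n=4$ and $r=2$, the identity $s_{(1)}^2=s_{(2)}+s_{(1,1)}$ gives $|B_{24,24}|=|B_{23,34}|+|B_{14,34}|$.
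\end{example}

\begin{theorem}\label{irr}
Let $K$ be any field and $1\le r<n$. Every nonzero $K$-linear combination of minors of $B$ of order $r$ is irreducible in $K[p_0,\dots,p_n,q_0,\dots,q_n]$. In particular, every minor of order $r$ is irreducible.
\end{theorem}

Irreducibility was known for the principal subresultants \cite{ek} and for each single $H_\nu$ \cite{bd}. The omitted case $r=n$ is that of the resultant.

We turn to signs. Let
\[
P=\prod_{i=1}^n(x+\alpha_i),\qquad Q=\prod_{j=1}^n(x+\beta_j),
\]
where $0<\alpha_1<\dots<\alpha_n$, $0<\beta_1<\dots<\beta_n$, and $\alpha_i\ne\beta_j$ for all $i,j$. List these numbers as $z_1<\dots<z_{2n}$. The \emph{arrangement} is the word in the letters $\alpha,\beta$ that records the type of each $z_i$. The \emph{gaps} are $g_1=z_1$ and $g_i=z_i-z_{i-1}$ for $i>1$. For a fixed arrangement the gaps are arbitrary positive numbers, and each minor of $B$ is a polynomial in them. The signs
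\[
\varepsilon_r=(-1)^{\binom r2}\operatorname{sign}\prod_{i,j=1}^r(\beta_j-\alpha_i)
\]
depend only on the arrangement.

\begin{theorem}\label{sign}
Fix an arrangement and an integer $\rho$ with $1\le\rho\le n$. The following are equivalent.
\begin{itemize}
\item[(a)] For each $\delta$ with $|\delta|<\rho$, all differences $\beta_j-\alpha_i$ with $i-j=\delta$ have the same sign.
\item[(b)] For each $r\le\rho$ and all $I,J$ of size $r$, the polynomial $\varepsilon_r|B_{I,J}|$ is a nonzero element of $\N[g_1,\dots,g_{2n}]$.
\item[(c)] For each $r\le\rho$, at least one minor of $B$ of order $r$ does not take both positive and negative values as the gaps vary.
\end{itemize}
\end{theorem}

Recall that a matrix is strictly sign regular up to order $\rho$ if, for each $r\le\rho$, its minors of order $r$ are nonzero and of one sign. By Theorem \ref{sign}, an arrangement forces this property of $B$ exactly when (a) holds.

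\begin{remark}
For $\rho=n$, condition (a) holds for exactly $2n$ of the $\binom{2n}{n}$ arrangements. Indeed, by monotonicity it says that, for some $d$, we have $\beta_j>\alpha_i$ precisely when $i-j\le d$. The resulting arrangements are
\[
\alpha^d(\alpha\beta)^{n-d}\beta^d,\qquad 0\le d<n,
\]
and those obtained by exchanging the two letters. Example \ref{ex} has $d=1$.
\end{remark}

\begin{remark}
The case $d=0$ is interlacing. There, positive definiteness and positivity of the entries are known \cite[\S9.21]{fisk}. Numerical positivity of all minors can also be deduced from the description of $B^{-1}$ as a Hankel moment matrix \cite{la,kst}. Theorem \ref{sign} adds positivity of each coefficient in the gaps, the remaining arrangements, and the converse.
\end{remark}

\section{Proofs.}

{\bf Two tools.} For distinct nodes in a field,
\begin{equation}\label{dd}
f[x_1,\dots,x_j]=\sum_{l=1}^jf(x_l)W_{lj},\qquad
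W_{lj}=\prod_{i\le j,\ i\ne l}(x_l-x_i)^{-1}.
\end{equation}
Put $W_{lj}=0$ for $l>j$. The matrix $W$ is triangular with determinant $1/v(x)$, so
\begin{equation}\label{alt}
D(f_1,\dots,f_n):=\det\big(f_a[x_1,\dots,x_j]\big)_{a,j}=\frac{\det(f_a(x_l))_{a,l}}{v(x)}.
\end{equation}

Consider also the directed graph on $\Z\times\{1,\dots,n\}$ with \emph{horizontal} edges $(j-1,i)\to(j,i)$ and \emph{diagonal} edges $(j-1,i)\to(j,i+1)$. Diagonal edges always have weight $1$, and the weight of a path is the product of the weights of its edges. Two paths without a common vertex keep their vertical order, because the difference of their second coordinates changes by at most one in each step.

We use the Lindstr\"om--Gessel--Viennot lemma \cite{li,gv} in the following form. Suppose that every vertex-disjoint family of paths from given sources to given sinks joins the $a$th source to the $a$th sink, for all $a$. Then the determinant of the matrix of path sums equals the total weight of these families.

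\begin{lemma}\label{flag}
The polynomial $F_{\nu,L}$ lies in $\N[u]$. It is zero or homogeneous of degree $|\nu|-|\lambda(L)|$. Moreover, $F_{\nu,I_0}=s_\nu(u_1,\dots,u_k)$.
\end{lemma}

\noindent\emph{Proof.} Give the horizontal edges at level $i$ the weight $u_i$. The paths from $(-m_a,1)$ to $(0,l_b)$ have total weight $h_{m_a-l_b+1}(u_1,\dots,u_{l_b})$. In a disjoint family, a path that starts earlier passes above each later source, and hence ends higher. So the $a$th source is joined to the $a$th sink, and $F_{\nu,L}\in\N[u]$. The degree is $\sum m_a-\sum(l_b-1)=|\nu|-|\lambda(L)|$. For $L=I_0$ we have $l_b=b$, and the last assertion is (\ref{alt}) for the $k$ nodes $u_1,\dots,u_k$. \hfill$\square$

\medskip
{\bf Sums over the roots.} In the next two lemmas the nodes are distinct elements of a field and $p_n\ne0$. Write $T$ for the complement of $S$. Write $x_S,x_T$ for the corresponding lists of nodes, in increasing order of index. Put
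\[
R_S=\prod_{i\in S,\ j\in T}(x_i-x_j),\qquad
\omega_S=(-1)^{\binom r2}\,\frac{p_n^r}{R_S}\prod_{i\in S}Q(x_i).
\]
There are $|\lambda(S)|$ pairs $(i,j)\in S\times T$ with $i<j$. Therefore
\begin{equation}\label{split}
v(x)=(-1)^{|\lambda(S)|}v(x_S)v(x_T)R_S.
\end{equation}

Sums with the weights $\omega_S$ go back to Sylvester; see \cite{ksv}. The next lemma rests on the classical diagonalization of $B$ by a Vandermonde matrix (see \cite{kst}). It is analogous to the description of Toeplitz minors by two Schur functions in \cite{bump}.

\begin{lemma}\label{two}
$\displaystyle |B_{I,J}|=\sum_S\omega_S\,s_{\lambda(I)}(-x_T)\,s_{\lambda(J)}(-x_T)$.
\end{lemma}

\noindent\emph{Proof.} Let $V=(x_l^{i-1})_{l,i}$. Evaluating the definition of $B$ at pairs of nodes gives $VBV^{\top}=\operatorname{diag}(P'(x_l)Q(x_l))$. By the Cauchy--Binet formula,
\[
|B_{I,J}|=\sum_S|(V^{-1})_{I,S}|\,|(V^{-1})_{J,S}|\prod_{l\in S}P'(x_l)Q(x_l).
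\]
Jacobi's formula for the minors of an inverse matrix gives
\[
|(V^{-1})_{I,S}|=(-1)^{|\lambda(I)|+|\lambda(S)|}\,\frac{v(x_T)\,s_{\lambda(I)}(x_T)}{v(x)}
=\frac{s_{\lambda(I)}(-x_T)}{v(x_S)R_S},
\]
where the second equality uses (\ref{split}). It remains to substitute
\[
\prod_{l\in S}P'(x_l)=(-1)^{\binom r2}p_n^r\,v(x_S)^2R_S. \tag*{$\square$}
\]

\begin{lemma}\label{one}
If $\nu$ has at most $k$ parts and $\nu_1\le2r$, then
\begin{equation}\label{three}
H_\nu=\sum_S\omega_S\,s_\nu(-x_T)=p_n^r\sum_LF_{\nu,L}(-x)\,|\Delta_{I_0,L}|.
\end{equation}
\end{lemma}

\noindent\emph{Proof.} We evaluate
\[
D_\nu=D(x^{m_1},\dots,x^{m_k},\,x^{r-1}Q,\dots,xQ,Q)
\]
in three ways. For the empty partition this is essentially the alternant used in \cite{air}.

First, expand the numerator in (\ref{alt}) along its first $k$ rows. The term in which these rows use the columns $T$ is
\[
(-1)^{|\lambda(S)|}\,v(x_T)s_\nu(x_T)\cdot(-1)^{\binom r2}v(x_S)\prod_{i\in S}Q(x_i).
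\]
By (\ref{split}), we get $p_n^rD_\nu=\sum_S\omega_Ss_\nu(x_T)$.

Second, let $N_a=(x-x_1)\cdots(x-x_a)$, with $N_0=1$. Replacing $x^{a-1}Q$ by $N_{a-1}Q$ for $a=1,\dots,r$ is a unitriangular row operation, so it does not change $D_\nu$. By (\ref{dd}), the number $(N_{a-1}Q)[x_1,\dots,x_j]$ equals $Q[x_a,\dots,x_j]$ for $j\ge a$, and vanishes for $j<a$. Thus the last $r$ rows of the matrix of divided differences in (\ref{alt}) become the last $r$ rows of $\Delta$. Expansion along the first $k$ rows gives
\[
D_\nu=\sum_L(-1)^{|\lambda(L)|}F_{\nu,L}(x)\,|\Delta_{I_0,L}|.
\]

Third, let $M$ be the square coefficient matrix of the $n+r$ polynomials
\[
x^{m_1},\dots,x^{m_k},\quad x^{r-1}Q,\dots,Q,\quad P,\dots,x^{r-1}P.
\]
For $a=r-1,\dots,1$ in turn, move $x^aQ$ past the $2a$ rows that separate it from $x^aP$. This even permutation puts the last $2r$ rows in the order of $H$. Expansion along the first $k$ rows then gives $\det M=(-1)^{|\nu|}H_\nu$.

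Now replace the monomial basis by
\[
N_0,\dots,N_{n-1},\quad N_n,\ xN_n,\ \dots,\ x^{r-1}N_n.
\]
This change of basis is unitriangular. By Newton's interpolation formula, the first $n$ coordinates of a polynomial $f$ become $f[x_1,\dots,x_j]$, $j=1,\dots,n$. The last $r$ rows become $p_n$ times the last $r$ unit vectors. Hence $\det M=p_n^rD_\nu$.

Multiplying the three evaluations by $(-1)^{|\nu|}$ and using homogeneity (Lemma \ref{flag}), we obtain (\ref{three}). \hfill$\square$

\medskip
{\bf Proof of Theorem \ref{main}.} First let $p_n$, the $x_i$ and the $q_j$ be indeterminates, and work in the fraction field of $\Z[p_n,x,q]$. Insert (\ref{lr}) into Lemma \ref{two}. Every $\nu$ that occurs satisfies $\nu_1\le2r$, so Lemma \ref{one} gives both (\ref{mainf}) and (\ref{sylf}). Both sides of (\ref{mainf}) lie in $\Z[p_n,x,q]$. The identity therefore specializes to every commutative ring, including the case of repeated nodes. The properties of $C^L_{I,J}$ follow from Lemma \ref{flag} and (\ref{lr}).

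For uniqueness, let the nodes be distinct. The values $w_i=Q(x_i)$ are independent linear forms in $q_0,\dots,q_n$, so the products $\prod_{i\in S}w_i$ are linearly independent. The last $r$ rows of $\Delta$ are the divided differences of $N_{r-1}Q,\dots,N_0Q$. By (\ref{dd}) and the Cauchy--Binet formula,
\[
|\Delta_{I_0,L}|=(-1)^{\binom r2}\sum_Sv(x_S)\,|W_{S,L}|\prod_{i\in S}w_i.
\]
Since $W$ is invertible, so is the matrix of its minors of order $r$. Hence the $|\Delta_{I_0,L}|$ are linearly independent polynomials in the $q_j$. \hfill$\square$

\medskip
{\bf Proof of Theorem \ref{syl}.} The elementary symmetric polynomials are algebraically independent. So $\Z[p_0,\dots,p_n,q]$ embeds in $\Z[p_n,x,q]$, where (\ref{sylf}) has just been proved. This gives (i).

For a field $K$, put $E=K(p_n,x_1,\dots,x_n)$. In the same way, $K[p_0,\dots,p_n]$ embeds in $E$. Let
\[
\Phi=\sum\gamma_{IJ}|B_{I,J}|,\qquad \varphi=\sum\gamma_{IJ}s_{\lambda(I)}s_{\lambda(J)}.
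\]
Lemma \ref{two} gives
\begin{equation}\label{Phi}
\Phi=(-1)^{\binom r2}p_n^r\sum_S\frac{\varphi(-x_T)}{R_S}\prod_{i\in S}w_i,
\end{equation}
and $w_1,\dots,w_n,q_n$ may be taken as the variables of $E[q_0,\dots,q_n]$. If $\varphi=0$, then $\Phi=0$. If $\varphi\ne0$, then \emph{every} coefficient in (\ref{Phi}) is nonzero. This proves (ii).

Given $\nu$ with $\nu_1\le2r$, put $\lambda_a=\lceil\nu_a/2\rceil$ and $\mu_a=\lfloor\nu_a/2\rfloor$. Then $\lambda=\lambda(I)$ and $\mu=\lambda(J)$ for some $I,J$. By (\ref{sylf}), the minor $|B_{I,J}|$ equals $H_\nu$ plus an integer combination of $H_{\nu'}$ with $\nu'$ lexicographically smaller. Induction gives the first assertion of (iii). The same triangular argument shows that the products $s_{\lambda(I)}s_{\lambda(J)}$ span the same space as the $s_\nu$ with $\nu_1\le2r$. There are $\binom{k+2r}{k}=\binom{n+r}{2r}$ such $\nu$, and (ii) now gives the dimension. \hfill$\square$

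\medskip
{\bf Proof of Theorem \ref{irr}.} Let $\Phi\ne0$ be as in (\ref{Phi}), and suppose that $\Phi=\Phi_1\Phi_2$ with both factors nonconstant. Since $\Phi$ is homogeneous in the $q_j$, so are its factors. In $E[w_1,\dots,w_n,q_n]$, the polynomial $\Phi$ has degree zero in $q_n$ and degree one in each $w_i$. Hence each $w_i$ occurs in exactly one factor.

Suppose that both factors involve the $q_j$. Let $A$ be the set of $i$ such that $w_i$ occurs in $\Phi_1$. Then $A$ and its complement are nonempty. Every product $\prod_{i\in S}w_i$ occurs in $\Phi$, so $|S\cap A|$ equals the degree of $\Phi_1$ in the $q_j$ for every $S$. Choose $i\in A$ and $j\notin A$. Since $1\le r<n$, some $S$ contains $i$ and not $j$. Replacing $i$ by $j$ changes $|S\cap A|$, a contradiction.

Thus one factor, say $\Phi_1$, depends only on $P$. As $B(Q,P)=-B(P,Q)$, the same argument shows that one factor depends only on $Q$. This factor must be $\Phi_2$. Setting $Q=P$ then turns $\Phi$ into a product of two nonzero polynomials, which contradicts $B(P,P)=0$.

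Finally, each single minor is nonzero by Theorem \ref{syl}(ii). \hfill$\square$

\medskip
{\bf Proof of Theorem \ref{sign}.} Exchanging $P$ and $Q$ multiplies both $|B_{I,J}|$ and $\varepsilon_r$ by $(-1)^r$. So it preserves each of (a), (b) and (c). Clearly (b) implies (c).

\medskip
{\bf (a) implies (b).} After an exchange we may assume that $\beta_j>\alpha_j$ for all $j$. Then $\beta_j>\alpha_i$ whenever $i\le j$. For $0<\delta<\rho$, let $\sigma_\delta$ be the common sign of the differences $\beta_j-\alpha_i$ with $i-j=\delta$.

Take $x_i=-\alpha_i$, and let $Z$ be the upper bidiagonal matrix with diagonal $x_1,\dots,x_n$ and ones above it. For $a\le b$ we have $(Z^m)_{ab}=h_{m-b+a}(x_a,\dots,x_b)$. By linearity, $Q[x_a,\dots,x_b]$ is the $(a,b)$ entry of
\[
Q(Z)=(Z+\beta_1)\cdots(Z+\beta_n),
\]
which is Opitz's formula \cite{op}. Give the horizontal edge that ends at $(j,i)$ the weight $\beta_j-\alpha_i$. Then the $(a,b)$ entry of $Q(Z)$ is the total weight of the paths from $(0,a)$ to $(n,b)$.

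The last $r$ rows of $\Delta$ are the first $r$ rows of $Q(Z)$ in reverse order. Therefore $(-1)^{\binom r2}|\Delta_{I_0,L}|$ is the total weight of the disjoint families of paths from $(0,1),\dots,(0,r)$ to the points $(n,b)$, $b\in L$.

Along a path, $i-j$ is unchanged by a diagonal edge and drops by one on a horizontal edge. So at the ends of the horizontal edges of a path from $(0,a)$ to $(n,b)$, the difference $i-j$ takes each of the values
\[
a-1,\ a-2,\ \dots,\ b-n
\]
exactly once. Here $b-n\le0$. For $a\le r\le\rho$, the weight of such a path thus has sign $\sigma_1\cdots\sigma_{a-1}$, whatever its shape and endpoint. Every family has sign
\[
\prod_{\delta=1}^{r-1}\sigma_\delta^{\,r-\delta}=\operatorname{sign}\prod_{i,j=1}^r(\beta_j-\alpha_i).
\]
Each $|\beta_j-\alpha_i|$ is a nonempty sum of gaps, so $\varepsilon_r|\Delta_{I_0,L}|\in\N[g]$ for every $L$. For $L=I_0$ this polynomial is nonzero, because there is a disjoint family in which each path has $k$ diagonal edges followed by $r$ horizontal ones.

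Now apply (\ref{mainf}). Each $\alpha_i$ is a nonempty sum of gaps. Hence $C^L_{I,J}(\alpha)\in\N[g]$, and $C^{I_0}_{I,J}(\alpha)\ne0$. This proves (b).

\medskip
{\bf (c) implies (a).} Suppose that $P=GP_1$ and $Q=GQ_1$, where
\[
G=\prod_{a=1}^k(x+t_a),\qquad P_1=\prod_{i=1}^r(x+\alpha_i'),\qquad Q_1=\prod_{j=1}^r(x+\beta_j').
\]
If the zeros of $P$ are distinct, only the set $S$ indexing the zeros of $P_1$ can contribute to Lemma \ref{two}. We obtain
\begin{equation}\label{common}
|B_{I,J}|=s_{\lambda(I)}(t)\,s_{\lambda(J)}(t)\,(-1)^{\binom r2}\prod_{i,j=1}^r(\beta'_j-\alpha'_i).
\end{equation}
This is a polynomial identity, so it also holds when zeros coincide.

Read the arrangement as a walk from height $0$ to height $0$, with an up step for each $\alpha$ and a down step for each $\beta$. A \emph{subwalk} is a subsequence of steps such that the first starts at height $0$, each later one starts at the height where the preceding one ended, and the last ends at height $0$. Let $\eta$ be the sum of the starting heights of its up steps.

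\emph{Claim. If there is a subwalk with $2r$ steps, then every minor of order $r$ takes the sign $(-1)^\eta$ for some choice of positive gaps.}

Each maximal block of omitted steps contains equally many letters $\alpha$ and $\beta$. Let the gaps between members of each such block tend to zero, keeping the other gaps fixed. In the limit we are in the situation of (\ref{common}), with all $t_a>0$, and the $\alpha_i',\beta_j'$ correspond to the steps of the subwalk. Its $i$th up step starts at height $i-1-\#\{j:\beta_j'<\alpha_i'\}$. Hence
\[
\eta=\binom r2-\#\{(i,j):\beta_j'<\alpha_i'\}.
\]
So (\ref{common}) is nonzero with sign $(-1)^\eta$, and the claim follows by continuity.

Note also that if the walk visits heights $y_1,\dots,y_m$ in this order, then it has a subwalk $0\to y_1\to\dots\to y_m\to0$ that is monotone between these heights. To obtain it, select in each stretch the steps at which the successive intermediate heights are first reached.

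Now suppose that (a) fails, and let $r\le\rho$ be the least integer such that it fails for some $\delta$ with $|\delta|=r-1$. By the claim, to contradict (c) it suffices to find two subwalks with $2r$ steps whose values of $\eta$ differ by one.

Let $r=1$. Then $\alpha_i<\beta_i$ for some $i$, and $\beta_j<\alpha_j$ for some $j$. So the walk visits the heights $1$ and $-1$. The subwalks $0\to1\to0$ and $0\to-1\to0$ have $\eta=0$ and $\eta=-1$.

Let $r\ge2$. After an exchange we may assume that $\beta_j>\alpha_j$ for all $j$. The condition in (a) then holds for all $\delta\le0$, so it fails for $\delta=r-1$. Thus there are $j,j'\le n-r+1$ with
\[
\beta_j<\alpha_{j+r-1},\qquad \beta_{j'}>\alpha_{j'+r-1}.
\]
Just before the step $\beta_{j'}$ the height is at least $r$. This gives a subwalk $0\to r\to0$, with $\eta=\binom r2$.

Also $\beta_{j'}>\alpha_{j'+r-2}$. By the minimality of $r$, it follows that $\beta_i>\alpha_{i+r-2}$ for every $i\le n-r+2$. In particular,
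\[
\alpha_{j+r-2}<\beta_j<\alpha_{j+r-1}<\beta_{j+1}.
\]
So the steps $\beta_j$ and $\alpha_{j+r-1}$ are consecutive, and lead from height $r-1$ down to $r-2$ and back. This gives a subwalk
\[
0\to r-1\to r-2\to r-1\to0.
\]
It has $2r$ steps, and $\eta=\binom{r-1}2+r-2=\binom r2-1$. Hence every minor of order $r$ takes both signs, and (c) fails. \hfill$\square$

\end{document}
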